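# On the exactness of feasibility based bounds tightening under reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ranges computed by FBBT (Feasibility-Based Bounds Tightening) depend on how a problem is written. We ask whether a problem can always be written so that the limit ranges are exact on every box. We allow any finite number of bounded auxiliary variables, linear constraints, products and tame univariate operators, chosen once for all boxes. The answer is no. If a function has an *oblique fold*, a sign condition on its first and second derivatives, then on every such formulation the FBBT limit overestimates its maximum on some arbitrarily small boxes by at least a constant times their width. This happens for $x^2+xy+y^2$ on $[-1,1]^2$. It also happens for $wx+(1-w)y$ on $[0,1]^3$, even if all tame constraints in three variables are allowed. In the other direction, we construct exact formulations for polynomials with nonvanishing partial derivatives. These results determine where exact formulations exist for quadratic polynomials and for generic polynomials. They also give a converse to Moore's single-use theorem: a quadratic or multilinear polynomial has an exact formulation on every box if and only if it can be written using each variable at most once.

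**Keywords:** global optimization, MINLP, range reduction, reformulation, dependency problem.

## 1 Introduction

Solvers for MINLP (Mixed-Integer Nonlinear Programming) break each constraint into elementary operations. FBBT then propagates variable ranges through these operations, forwards and backwards, and converges to a limit box. Belotti, Cafieri, Lee and Liberti [2] study this limit. They compare it with Hyvönen's ICSP (Interval Constraint Satisfaction Problem) [12], which asks for the smallest box containing all feasible points of a given box.

The two boxes differ because FBBT treats different occurrences of a variable independently. The usual remedy is to reformulate: one factors terms, completes squares, shares subexpressions or adjoins redundant constraints. For linear constraints this remedy is complete, since one can adjoin the finitely many inequalities produced by Fourier-Motzkin elimination. We ask whether it is complete for nonlinear constraints, with no limit on the size of the reformulation.

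We show that it is not, within the class of formulations defined in Sect. 2.2. We identify a local obstruction, the oblique fold, and prove that it forces an error at least linear in the box width (Thm. 3.2). We also show that reformulation removes the error entirely for polynomials with nonvanishing partial derivatives (Thms. 4.3 and 4.4). Together these results give the following classifications.

- A quadratic polynomial has exact formulations on all boxes of an open set if and only if it has no oblique fold there (Thm. 5.1).
- A quadratic or multilinear polynomial has exact formulations on all boxes of $\mathbb R^n$ if and only if it has a single-use expression (Thms. 5.1 and 5.2).
- Let $g$ be a generic polynomial of degree at least two in at least three variables. FBBT can be made to solve the ICSP for $g\ge0$ on all boxes of an open set if and only if no partial derivative of $g$ vanishes at a zero of $g$ in that set (Thm. 5.3).

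### 1.1 Literature review

#### 1.1.1 Computing the limit

For linear constraints in continuous variables, the FBBT limit is found by linear programming [2]. With integer variables, deciding whether it is nonempty is NP-complete [6]. These results concern the cost of the limit, whereas ours concern its quality.

#### 1.1.2 The dependency problem

Moore's theorem [14] states that interval evaluation of a continuous expression gives its exact range if no variable occurs twice. Other expressions have, in general, an error linear in the box width. Centred forms [14] and McCormick relaxations [5] achieve quadratic error, but their coefficients are recomputed from each box.

Monotone constraints can be propagated optimally by a dedicated algorithm [7]. For polynomials with nonvanishing partial derivatives, Sect. 4 obtains the same result from FBBT on a fixed formulation. The construction uses a dominant linear term to make other terms monotone, an idea related to occurrence grouping [1]. It also uses the fixed-point form of a constraint, which is familiar from interval Newton-type methods.

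#### 1.1.3 Impossibility results

The closest earlier work known to us is by Nguyen, Kreinovich, Nesterov and Nakamura [15]. They show that straight-line interval computations with smooth unary and binary operations cannot give the exact range of every smooth function. Mirman, Baader and Vechev [13] prove an impossibility theorem for forward interval evaluation of ReLU networks. Both results concern a forward pass. FBBT can also intersect redundant descriptions, propagate backwards and iterate around cycles infinitely often. Our obstruction covers all these mechanisms, and it excludes quadratic convergence as well as exactness.

Over finite domains exact decompositions always exist, and the question is their size [3]. In the piecewise linear setting, Bodirsky and Mamino [4] show that all max-closed relations are generated by finitely many in at most three variables. Our argument is similar in spirit to that of Demmel, Dumitriu and Holtz [8], where the geometry of a zero set forbids accurate floating-point evaluation.

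### 1.2 Motivation and scope

An sBB (spatial Branch-and-Bound) algorithm reformulates the problem once and then runs FBBT on a different box at each node. We therefore require one formulation to serve all sub-boxes. The order of the error on small boxes matters because linear error is associated with the clustering of nodes [11].

The negative results allow bounded integer variables, and optimization-based tightening over any *fixed* linear or mixed-integer linear relaxation. They do not cover relaxations rebuilt from the current box. They concern the ranges that FBBT returns, which is a different matter from detecting infeasibility (see Sect. 6). The positive results give no bound on size.

### 1.3 Contents

Sect. 2 defines formulations and their limit boxes. Sect. 3 proves the obstruction, and Sect. 4 constructs exact formulations. Sect. 5 contains the classifications, and Sect. 6 states what remains open.

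## 2 FBBT on a formulation

Boxes are compact. The root box $X\subset\mathbb R^n$ has nonempty interior. We write $B(p,\delta)$ for the cube with centre $p$ and half-width $\delta$, $e_j$ for a unit vector and $\mathbf 1$ for the all-ones vector. Partial derivatives of $f$ are written $f_j$ and $f_{jk}$.

### 2.1 Tame sets

A set or function is *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [10]. This includes all semialgebraic sets, $\exp$, $\log$, and $\sin$ and $\cos$ on bounded intervals. Anything defined from tame objects by a first-order formula, such as a supremum, limit or derivative, is tame. We use the following facts [9].

- **(T1)** A tame subset of $\mathbb R$ is a finite union of points and intervals. A tame function of one variable has one-sided limits in $[-\infty,\infty]$.
- **(T2)** Finitely many tame sets and functions have a common finite $C^1$ cell decomposition. In particular, a tame function on an open subset of $\mathbb R^n$ is $C^1$ and has locally constant sign outside a relatively closed tame set of dimension less than $n$.
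- **(T3)** A tame set with $d$-dimensional fibres over a $d'$-dimensional base has dimension $d+d'$. For nonempty tame $A$, we have $\dim(\operatorname{cl}A\setminus A)<\dim A$.
- **(T4)** If a tame set $A\subset\mathbb R\times\mathbb R^m$ has closed fibres $A_t$, then $(\operatorname{cl}A)_t=A_t$ for all but finitely many $t$.

### 2.2 Formulations

A *formulation* consists of variables $v_1,\dots,v_N$, an initial box $Y^0$, and finitely many constraints of the following types:

- **(P1)** a finite union of polyhedra, in any number of variables;
- **(P2)** any closed tame constraint in one or two variables;
- **(P3)** a product $v_j=v_kv_m$.

A *ternary formulation* may also use:

- **(P4)** any closed tame constraint in three variables.

The Smith standard form [16] of a problem with bounded terms can be written with (P1)–(P3). The same holds for quotients, minima, maxima and bounded integrality constraints.

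The variables include the original variables $x_1,\dots,x_n$, whose initial box is $X$. A formulation *of a set* $S\subset X$ has a feasible set whose projection on $x$ is $S$. A formulation *of a function* $f:X\to\mathbb R$ has a further variable $z$ such that, for every $x\in X$, the largest feasible value of $z$ is $f(x)$. This covers both $z=f(x)$ and $z\le f(x)$. Lower bounds are treated by passing to $-f$.

### 2.3 The limit box

We encode a nonempty box $Y$ by its *bound vector* $b\in\mathbb R^{2N}$, whose entries are the numbers $v_j^U$ and $-v_j^L$. Inclusion of boxes is then the componentwise order. A constraint *supports* bound $i$ if the face of $Y$ on which that bound is attained contains a point satisfying the constraint. The box is *stable* if every constraint supports both bounds of each of its variables.

An FBBT step replaces $Y$ by the smallest box containing $Y\cap R$, for one constraint $R$. Every constraint is processed infinitely often. Each step is at least as strong as the corresponding up or down step of [2], so the negative results apply to that algorithm too.

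For a box $B\subset X$, start from $Y^0$ with the ranges of $x$ replaced by $B$, and call the limit $Y^*(B)$.

**2.1 Lemma**
*$Y^*(B)$ is the greatest stable box inside the starting box, and is empty if there is none.*

*Proof.* A stable box inside the starting box survives every step. Conversely, $R$ supports all bounds immediately after it has been processed. By compactness and closedness of $R$, it supports them in a nonempty limit. □

**2.2 Definition**
A formulation of $S$ is *exact* if, for every box $B\subset X$, the $x$-part of $Y^*(B)$ is the smallest box containing $S\cap B$.

For a formulation of $f$, let $z^U(B)$ be the upper bound of $z$ in $Y^*(B)$. The formulation is *exact* if $z^U(B)=\max_Bf$ for all boxes $B\subset X$. Its *excess rate* at an interior point $p$ of $X$ is

$$E(p)=\lim_{\delta\downarrow0}\frac{z^U(B(p,\delta))-\max_{B(p,\delta)}f}{\delta}\in[0,\infty].$$

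It is *superlinear* if $E$ vanishes on a dense set.

By Lemma 2.1, $Y^*(B)$ depends tamely on $B$, so the limit exists. Exact formulations are superlinear, as are those with error $O(\delta^2)$.

### 2.4 Support conditions

A finite set $K\subset\mathbb R$ cuts the line into *pieces*: its points and the open intervals of its complement. A *block* is a product of $2N$ pieces.

**2.3 Lemma**
*For every formulation, ternary or not, there is a finite set $K$ with the following property. Fix a block $P$, a constraint $R$ and a bound $i$ of one of its variables. Consider nonempty boxes inside $Y^0$ with $b\in P$.*

*(a) If $R$ is of type (P1)–(P3), the condition that $R$ supports $i$ is a finite disjunction of finite conjunctions of inequalities*

$$G(b)=\sum_k\varphi_k(b_k)\ge0.\tag{1}$$

*Each $\varphi_k$ is tame on the $k$-th piece of $P$, and is either constant or $C^1$ with nowhere vanishing derivative. For $k\ne i$ it is nondecreasing.*

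*(b) If $R$ is of type (P4) and the $i$-th piece $I$ is open, the same holds with (1) replaced by conditions $(b_i,b_k,b_m)\in T$. Here $T$ is tame, closed in $I\times\mathbb R^2$, and preserved by increasing its last two coordinates.*

*Proof.* Let $t=\pm b_i$ be the value of the variable at bound $i$. Enlarging $K$ preserves both statements, so we can treat one constraint at a time.

*(P1).* Consider one polyhedron. We fix one variable at $t$ and impose the bounds of the others. Farkas' lemma expresses feasibility by finitely many linear inequalities in which those other bounds have nonnegative coefficients.

*(P2).* A unary constraint is decided by the piece containing $b_i$. For a binary constraint, apply (T2) to $R\cap Y^0$. On each piece, the fibre over $t$ is a finite union of intervals $[\alpha(t),\beta(t)]$, with endpoints of the required regularity. If $v$ is the other variable, its range meets such an interval exactly when $v^U-\alpha(t)\ge0$ and $\beta(t)-v^L\ge0$.

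*(P3).* Write the constraint as $v_1=v_2v_3$. Put $0$ in $K$, so that $P$ fixes the sign of every bound.

A bound of $v_1$ is supported exactly when some corner of the $(v_2,v_3)$-rectangle has product at least $t$, and some corner has product at most $t$. In the first condition, keep only the corners that have a zero coordinate or whose product increases when either coordinate moves outwards. One of these is a maximizer, and the list depends only on $P$. Treat the second condition symmetrically.

A bound of $v_2$ is supported exactly when $\max(tv_3^L,tv_3^U)\ge v_1^L$ and $\min(tv_3^L,tv_3^U)\le v_1^U$. The block determines which endpoints are relevant. Each inequality obtained in these two cases is either decided by the signs, or takes the form (1) after taking logarithms of absolute values.

*(P4).* Decompose $R\cap Y^0$ into cells with $t$ as first coordinate. Refine so that the functions bounding the third coordinate are monotone in the second. Taking closures of fibres writes the fibre over $t$ as a finite union of sets

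$$C=\{(s,r):\alpha\le s\le\beta,\ g(s)\le r\le h(s)\}.$$

These depend tamely on $t$, and $g\le h$ are continuous and monotone.

A rectangle $[s^L,s^U]\times[r^L,r^U]$ is the intersection of four quadrants. We claim that $C$ meets the rectangle if it meets each quadrant. In that case the closed intervals $\{s:g(s)\le r^U\}$ and $\{s:h(s)\ge r^L\}$ both meet $[s^L,s^U]$. They cover $[\alpha,\beta]$, so they also meet each other. The three intervals therefore have a common point, which proves the claim.

Meeting one quadrant is a condition $(b_i,b_k,b_m)\in T$ with closed, upward closed fibres. Add to $K$ the exceptional values given by (T4). □

## 3 A sufficient condition for inexactness

### 3.1 Oblique folds

**3.1 Definition**
Let $f$ be tame and $C^2$ near $q$. The point $q$ is an *oblique fold* of $f$ if there are indices $w,a,c$ such that $f_w(q)=0$, $f_{wa}(q)f_{wc}(q)\ne0$, and

$$f_a\,f_c\,f_{wa}\,f_{wc}<0\tag{2}$$

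at all points near $q$ on one side of the hypersurface $\{f_w=0\}$. One of $a,c$ may equal $w$. The fold is *straight* if $f_{ww}=0$ near $q$.

Either of the following implies that $q$ is an oblique fold:

- **(F1)** $f_w(q)=0$ and (2) holds at $q$;
- **(F2)** $f_w(q)=0$ and $f_af_{wa}f_{ww}\neq0$ at $q$.

For (F2), take $c=w$ and note that $f_w$ changes sign across the hypersurface.

**3.2 Theorem**
*Suppose that $f$ has an oblique fold in the interior of $X$. For every formulation of $f$, each neighbourhood of the fold contains a nonempty open set on which $E>0$. In particular, no formulation of $f$ is exact or superlinear. If the fold is straight, the same holds for ternary formulations.*

**3.3 Example (Two quadratic functions)**
The convex function $x^2+xy+y^2$ satisfies (F2) wherever $2x+y=0$ and $y\ne0$.

The mixing term $f=wx+(1-w)y$ of pooling problems has $f_w=x-y$ and $f_xf_yf_{wx}f_{wy}=-w(1-w)$. It has a straight oblique fold wherever $x=y$ and $0<w<1$. □

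The idea of the proof is as follows. If the bound on $z$ is exact to first order, the bounds that determine it cannot cancel one another, so they are all monotone in the same directions as $f$. An oblique hypersurface is not a level set of such a function. These bounds therefore stay away from the finitely many values where an operator can degenerate. Their sensitivity to $x_w$ then cannot fade out at the fold, although that of $f$ does.

### 3.2 The limit box near a fold

Let $U\subset X$ be a small open ball around the fold on which $f_{wa}f_{wc}\neq0$. Put $\Sigma=U\cap\{f_w=0\}$, and let $U^+$ be the side of $\Sigma$ on which (2) holds.

A *half-neighbourhood* of $q\in\Sigma$ is a connected set $V\cap U^+$, where $V\subset U$ is a tame open neighbourhood of $q$. Its *base* is $V\cap\Sigma$. Since $\nabla f_w\ne0$, every $q\in\Sigma$ has arbitrarily small half-neighbourhoods. Below, a *sign* is one of $+,-,0$.

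**3.4 Lemma**
*Let finitely many tame real functions be given on a half-neighbourhood. It contains a half-neighbourhood, possibly of another point, on which each function is $C^1$ and has constant sign. Moreover, each function extends continuously to the new base, with values in $[-\infty,\infty]$, and has constant sign there.*

*Proof.* It suffices to treat one function $h$. Let $F$ be its exceptional set in (T2). Since $F$ misses $\Sigma$, (T3) gives $\dim(\Sigma\cap\operatorname{cl}F)\le n-2$. Pass to a half-neighbourhood that misses $F$.

The cluster values of $h/(1+|h|)$ at a point of the base form an interval, by connectedness of small half-neighbourhoods. The points added to the graph of this function by taking its closure form a set of dimension at most $n-1$. By (T3), the interval is therefore a single point outside a subset of the base of dimension at most $n-2$. Shrink to avoid the closure of this subset. The extension is now continuous, and one more shrinking makes its sign constant. □

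Let $b(p,\delta)$ be the bound vector of $Y^*(B(p,\delta))$. This box is nonempty and grows with $\delta$. Put $y(p)=\lim_{\delta\downarrow0}b(p,\delta)$. Since $Y^*$ preserves inclusion,

$$b(p,\delta)\ge y(p')\quad\text{for all }p'\text{ in the interior of }B(p,\delta).\tag{3}$$

Using (T1), and applying Lemma 3.4 repeatedly (also to indicator functions), choose a half-neighbourhood $H$ of a point $q$ with the following properties. The meaning of "small $\delta$" may depend on $p\in H$.

- **(H1)** The vector $y(p)$ lies in a fixed block. For small $\delta$, $b(p,\delta)$ lies in a fixed block $P$.
- **(H2)** Each support condition of Lemma 2.3 for $P$ has a fixed conjunction that $b(p,\delta)$ satisfies for small $\delta$. We call its members *selected*.
- **(H3)** The functions $y_k$, their partial derivatives and those of $f$ satisfy the conclusion of Lemma 3.4. The function $E$ vanishes everywhere or nowhere on $H$.

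If $y_k$ is nonconstant on $H$, then $y_k(H)$ lies in an open piece $I_k$, which is also the $k$-th piece of $P$.

Consider a selected inequality (1) for a bound $i$ with $y_i$ nonconstant. Put $s(p)=\lim_{\delta\downarrow0}G(b(p,\delta))\ge0$. If $y_k$ is constant, then $\varphi_k(b_k(p,\delta))$ decreases to a limit independent of $p$ as $\delta\downarrow0$. This limit is finite because $s\ge0$. Hence

$$s(p)=\text{const}+\sum_{k:\ y_k\text{ nonconstant}}\varphi_k(y_k(p)).\tag{4}$$

We may also assume:

- **(H4)** Each such function $s$ vanishes everywhere or nowhere on $H$.

Condition (2) is invariant under reflecting coordinates, so we arrange that $\nabla f\ge0$ on $H$. Then $f_w,f_a,f_c>0$ on $H$. After exchanging $a$ and $c$ if necessary, $f_{wa}>0>f_{wc}$.

Call bound $k$ *increasing* if $y_k$ is nonconstant and $\nabla y_k\ge0$ on $H$. Write $\bar y_k$ for the extension of $y_k$ to the base.

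**3.5 Lemma**
*If $k$ is increasing, then $\bar y_k$ takes its values in the open interval $I_k$.*

*Proof.* Let $q'$ be in the base and let $r>0$ be small. The function $f_w$ increases in both directions $e_a$ and $-e_c$. So, for $p\in H$ near $q'$, the segments from $p$ to $p+re_a$ and to $p-re_c$ lie in $H$. Thus $y_k(p-re_c)\le y_k(p)\le y_k(p+re_a)$. Letting $p\to q'$ gives

$$y_k(q'-re_c)\le\bar y_k(q')\le y_k(q'+re_a).$$

Both outer points lie in $H$, so both outer values lie in $I_k$. □

An increasing bound $k$ with $\partial_wy_k>0$ on $H$ is *flat* if $\partial_wy_k$ tends to zero at the base, and *steep* otherwise.

### 3.3 Enlarging the limit box

*Proof of Thm. 3.2 for types (P1)–(P3).* By (H3), it suffices to rule out $E=0$ on $H$. Suppose that this holds, and fix $p\in H$. We shall construct a stable box larger than $Y^*(B(p,\delta))$.

For nonconstant $y_k$, put

$$D_k=\lim_{\delta\downarrow0}\frac{b_k(p,\delta)-y_k(p)}{\delta}\in[0,\infty].$$

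By (3), $D_k\ge\|\nabla y_k(p)\|_1\ge\nabla y_k(p)\cdot\mathbf 1$. Call $k$ *sharp* if $D_k=\nabla y_k(p)\cdot\mathbf 1$. A sharp bound has $\nabla y_k(p)\ge0$, so it is increasing by (H3).

Let $Z$ be the set of bounds that are both sharp and flat. For the upper bound $o$ of $z$, our assumption gives $y_o=f$ on $H$ and $D_o=\nabla f(p)\cdot\mathbf 1$. Hence $o\in Z$. No bound of an original variable is in $Z$: every $x$ extends to a feasible point, so such a bound has $y_k(p)=\pm p_j$.

Fix a small $\varepsilon>0$ and put $p'=p+\delta(\mathbf 1+\varepsilon e_w)$. Define

$$b'_k=\begin{cases}y_k(p')&k\in Z,\\ b_k(p,\delta)&k\notin Z.\end{cases}$$

For $k\in Z$ we have $b'_k-b_k(p,\delta)=\varepsilon\delta\,\partial_wy_k(p)+o(\delta)$, which is positive for small $\delta$. Thus $b'$ describes a box strictly larger than $Y^*(B(p,\delta))$. This box lies inside the starting box, and $b'\in P$.

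Next, for small $\varepsilon$ and then small $\delta$,

$$b'_k\ge y_k(p')\quad\text{unless }k\text{ is both sharp and steep.}\tag{5}$$

This is clear if $k\in Z$ or $y_k$ is constant. If $y_k$ is nonconstant and $k$ is not sharp, it follows from $D_k>\nabla y_k(p)\cdot(\mathbf 1+\varepsilon e_w)$. If $k$ is sharp and $\partial_wy_k=0$, then $y_k(p')=y_k(p+\delta\mathbf 1)\le b_k(p,\delta)$ by (3) and continuity.

We now show that $b'$ is stable. Bounds outside $Z$ keep their old supports. Let $i\in Z$, and take a selected inequality $G\ge0$ for $i$. Let $L$ be the set of $k\neq i$ for which both $\varphi_k$ and $y_k$ are nonconstant. Since $b'_i=y_i(p')$, (4) gives

$$G(b')\ge s(p')+\sum_{k\in L}\bigl[\varphi_k(b'_k)-\varphi_k(y_k(p'))\bigr].\tag{6}$$

If no member of $L$ is both sharp and steep, the right-hand side is nonnegative by (5). If $s(p)>0$, it tends to $s(p)$ as $\delta\downarrow0$.

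In the remaining case, $s=0$ on $H$ and some $m\in L$ is sharp and steep. Differentiating (4) gives

$$-\varphi_i'(y_i)\,\partial_wy_i=\sum_{k\in L}\varphi_k'(y_k)\,\partial_wy_k\quad\text{on }H.\tag{7}$$

Suppose that all members of $L$ are sharp. Then every term on the right is nonnegative. Let the point of $H$ tend to $q$. By Lemma 3.5, $\varphi_i'(y_i)$ stays bounded and $\varphi_m'(y_m)$ has a positive limit. Since $i$ is flat, the left-hand side tends to zero. Since $m$ is steep, the right-hand side does not. This is impossible, so some member of $L$ is not sharp.

Divide the terms of the sum in (6) by $\delta$. Those with $k\in Z$ are zero. The others tend to

$$\varphi_k'(y_k(p))\bigl(D_k-\nabla y_k(p)\cdot\mathbf 1-\varepsilon\,\partial_wy_k(p)\bigr).$$

At $\varepsilon=0$ these limits are all nonnegative, and at least one is positive, possibly infinite. Hence $G(b')>0$ for small $\varepsilon$ and then small $\delta$.

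There are finitely many selected inequalities, so one choice of $\varepsilon$ and $\delta$ serves for all. Thus $b'$ is stable, contradicting Lemma 2.1. □

### 3.4 Constraints in three variables

*Proof of Thm. 3.2 for straight folds and ternary formulations.* We must also verify the selected conditions $(b_i,b_k,b_m)\in T$ at $b'$, for $i\in Z$. Since $T$ is closed, $y(p')$ satisfies each of them. If neither $k$ nor $m$ is steep, (5) shows that $b'$ does too.

To handle the other conditions, we shrink $H$ before choosing $p$. Consider a selected condition with $i$ flat and, say, $m$ steep. Let $M$ exceed the absolute values of all bounds. Define $\psi(t,u)$ as the least $r\in[-M,M]$ with $(t,r,u)\in T$, or as $M$ if there is none. The condition becomes

$$G(b)=b_k-\psi(b_i,b_m)\ge0,$$

where $\psi$ is tame and nonincreasing in $u$. Outside a relatively closed set $F\subset I_i\times I_m$ of dimension at most one, $\psi$ is $C^1$ and $\partial_u\psi$ has locally constant sign.

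We claim that $(\bar y_i,\bar y_m)$ maps no nonempty open part of the base into $F$. Since $f_{ww}=0$, both $H$ and its base are locally invariant under translation along $e_w$. Along segments in this direction, $\bar y_i$ is constant and $\bar y_m$ is strictly increasing.

Moreover, $\bar y_i$ is not constant on any open part of the base. Indeed, from a point of $H$ close to a point of that part, one reaches the part by moving along $-e_a$, and also by moving along $e_c$. The value of $y_i$ lies between the two boundary values so obtained. If $\bar y_i$ were constant there, $y_i$ would be constant on an open set, contrary to (H3).

The image of a small open part of the base therefore contains a vertical interval above each point of an interval. It has dimension two, which proves the claim.

By moving $q$ and shrinking $H$, we may assume that $(y_i,y_m)(H)$ lies in the interior of a closed disc in $(I_i\times I_m)\setminus F$. We may also assume (H4) for $s=G(y)$. Do this for each of the finitely many conditions.

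On the disc, $\partial G/\partial b_i$ is bounded. Each of $\partial G/\partial b_k$ and $\partial G/\partial b_m$ is either identically zero or bounded below by a positive constant. Let $L$ consist of those of $k,m$ for which this derivative is positive and the corresponding component of $y$ is nonconstant. The mean value theorem gives (6) with each bracket replaced by a partial derivative of $G$ times the difference of the two arguments. Equation (7) holds with the partial derivatives of $G$ in place of the $\varphi'$. The argument following (6) used only the bounds just stated, so it again gives $G(b')\ge0$. □

## 4 Exact formulations

The constructions in this section use only linear constraints, products, squares, minima and maxima. New variables receive ranges large enough to contain their intended values. We repeatedly use the fact that a stable box projects to a stable box of each subsystem.

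### 4.1 Combining formulations

**4.1 Lemma**
*Suppose that finitely many functions have exact formulations on $X$ and a common maximizer on each box $B\subset X$. Then their sum, minimum and maximum have exact formulations. A common maximizer exists if, for each variable shared by several of the functions, they are all nondecreasing in it or all nonincreasing in it.*

*Proof.* Apply the operation to the output variables. The resulting upper bound is the value at the common maximizer. For the last statement, put each shared variable at its favourable endpoint and optimize the other variables separately. □

**4.2 Lemma**
*Let $f$ be Lipschitz on $X$. If $X$ is the union of finitely many boxes $X^k$ on which $f$ has exact formulations, then $f$ has an exact formulation on $X$.*

*Proof.* Let $\Lambda$ be a Lipschitz constant for the $\ell_1$-norm, and let $\pi^k$ be the coordinatewise projection onto $X^k$. Apply the $k$-th formulation to new variables $x^k=\pi^k(x)$, and call its output $z_k$. Adjoin

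$$d_{kj}\ge\operatorname{dist}(x_j,X^k_j),\qquad z\le\max_k\Bigl(z_k-\Lambda\sum_jd_{kj}\Bigr).$$

The value $z=f(x)$ is feasible. In the limit box,

$$z^U(B)\le\max_k\Bigl(\max_{\pi^k(B)}f-\Lambda\sum_j\operatorname{dist}(B_j,X_j^k)\Bigr).$$

Every point of $\pi^k(B)$ is within $\ell_1$-distance $\sum_j\operatorname{dist}(B_j,X_j^k)$ of $B$. The right-hand side is therefore at most $\max_Bf$. Taking $B$ to be a point also shows that no value above $f(x)$ is feasible. □

By compactness, it is thus enough to find an exact formulation on some cube around each point of $X$.

### 4.2 Monotone polynomials

**4.3 Theorem**
*If no partial derivative of a polynomial $f$ vanishes at any point of $X$, then $f$ has an exact formulation on $X$.*

*Proof.* Let $\mathcal C$ be the set of polynomials in $t$ that are nondecreasing in each variable on $[0,1]^n$ and have an exact formulation there. By Lemma 4.1, it is a convex cone. It contains all constants, all monomials $t^\alpha$ and all polynomials $-(1-t_j)(1-t^\beta)$. Indeed, the upper bound given by interval evaluation of these expressions is their value at the upper corner of the box.

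Put $\sigma=\sum_jt_j$. We claim that, for each $\alpha\ne0$, the polynomial $-t^\alpha+M\sigma$ lies in $\mathcal C$ for large $M$. This is clear in degree one. For $t^\alpha=t_jt^\beta$ it follows by induction from

$$-t^\alpha+(M+1)\sigma=-(1-t_j)(1-t^\beta)+(-t^\beta+M\sigma)+(\sigma-t_j)+1.$$

Fix $M$ that works for all monomials of degree at most $\deg f$.

Let $p\in X$, and reflect coordinates so that $\nabla f(p)>0$. Substituting $x=p+h(t-\frac12\mathbf 1)$ gives

$$f=\text{const}+h\sum_jf_j(p)\,t_j+h^2\sum_{\alpha\ne0}c_\alpha(h)\,t^\alpha,$$

where the $c_\alpha(h)$ are bounded for $0<h\le1$. Each polynomial $c_\alpha t^\alpha+M|c_\alpha|\sigma$ lies in $\mathcal C$. After extracting these, the remaining coefficient of $t_j$ is $hf_j(p)-h^2M\sum_\alpha|c_\alpha|$, which is positive for small $h$. So $f$ has an exact formulation on a cube around $p$, and Lemma 4.2 applies. □

The next construction creates cycles on purpose and uses the limit of FBBT.

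**4.4 Theorem**
*Let $g$ be a polynomial, and suppose that no partial derivative of $g$ vanishes at any zero of $g$ in $X$. Then $S=\{x\in X:g(x)\ge0\}$ has an exact formulation.*

*Proof.* Choose $\eta>0$ such that no partial derivative vanishes at points of $X$ with $|g|\le\eta$. Choose $\varepsilon>0$ with $\varepsilon|g_j|<1$ on $X$ for all $j$. Put $\hat g=\max(-\eta,\min(\eta,g))$. For each $j$ and each $\theta=\pm1$, consider

$$h=\theta x_j+\varepsilon\hat g=\max\bigl(\theta x_j-\varepsilon\eta,\ \min(\theta x_j+\varepsilon\eta,\ \theta x_j+\varepsilon g)\bigr).$$

Near a point with $|g|>\eta$, this function is affine. Near any other point, Thm. 4.3 applies to $\theta x_j+\varepsilon g$, and the three polynomials on the right have a common maximizing corner on every box. By Lemmas 4.1 and 4.2, $h$ has an exact formulation on $X$. Call its output $z_{j\theta}$.

Take all $2n$ of these formulations and adjoin the constraints $\theta x_j\le z_{j\theta}$. They can be satisfied exactly when $\hat g(x)\ge0$, so this is a formulation of $S$.

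Let $B'$ be the $x$-part of a nonempty limit box $Y^*(B)$, and let $\Phi$ be the face of $B'$ on which $\theta x_j$ attains its maximum $\beta$. Since $h$ increases with $\theta x_j$, stability gives

$$\beta\le z_{j\theta}^U\le\max_{B'}h=\beta+\varepsilon\max_\Phi\hat g.$$

Hence $\Phi$ meets $S$. This holds for all $2n$ faces, and $S\cap B\subset B'\subset B$. So $B'$ is the smallest box containing $S\cap B$. If the limit is empty, then so is $S\cap B$. □

## 5 Which constraints have exact formulations

### 5.1 Quadratic polynomials

**5.1 Theorem**
*Let $f$ have degree at most two, and let $\Omega\subset\mathbb R^n$ be open. The following are equivalent:*

*(a) $f$ has an exact formulation on every box $X\subset\Omega$;*

*(b) $f$ has a superlinear formulation on every box $X\subset\Omega$;*

*(c) $f$ has no oblique fold in $\Omega$.*

*If $\Omega=\mathbb R^n$, they are also equivalent to:*

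*(d) $f$ is a sum of terms $\ell$, $\pm\ell^2$ and $\ell\ell'$, where the affine functions involved have pairwise disjoint sets of variables.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Thm. 3.2. Moore's theorem shows that (d) implies (a).

Assume (c) and fix $q\in\Omega$. Let $Q$ be the Hessian of $f$. Put

$$\Gamma(w)=\{a:Q_{wa}\ne0\},\qquad J=\{w:f_w(q)=0,\ \Gamma(w)\ne\emptyset\}.$$

Fix $w\in J$, and let $\Sigma$ be the hyperplane $f_w=0$. For $a\in\Gamma(w)$, the affine function $\mu_a=f_a/Q_{wa}$ has coefficient $1$ on $x_w$. By (F1), $\mu_a\mu_c\ge0$ on $\Sigma$ near $q$ for all $a,c\in\Gamma(w)$. There are three cases.

*Case 1: $Q_{ww}\ne0$.* By (F2), each $\mu_a$ vanishes on $\Sigma$, so $\mu_a=\mu_w$. The term $\frac12Q_{ww}\mu_w^2$ involves exactly the variables of $\Gamma(w)$, and has the same partial derivatives as $f$ in those variables.

*Case 2: $Q_{ww}=0$ and $\mu_a(q)=0$ for some $a\in\Gamma(w)$.* Here $\Sigma$ contains the direction $e_w$. On each line of $\Sigma$ in this direction near $q$, the function $\mu_a$ changes sign near $q$. Every $\mu_c$ must vanish at the same point. Hence $\mu_c=\mu_a$ on $\Sigma$, and $\Gamma(w)\subset J$. Also $Q_{cc}=0$ for all $c\in\Gamma(w)$, since Case 1 applied to $c$ would give $Q_{ww}=Q_{wc}^2/Q_{cc}\ne0$.

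For $c\neq a$, write $\mu_c-\mu_a=\gamma f_w$. Comparing the coefficients of $x_a$ and of $x_c$ gives

$$Q_{ac}=\gamma Q_{wa}Q_{wc}=-\gamma Q_{wa}Q_{wc}.$$

So $\gamma=0$ and $Q_{ac}=0$. Thus all the $\mu_c$ equal one function $\mu$, whose set of variables $\Gamma(a)$ is disjoint from $\Gamma(w)$. The index $a$ is itself in Case 2, so $f_m=(Q_{am}/Q_{aw})f_w$ for $m\in\Gamma(a)$. It follows that $\mu f_w$ has the same partial derivatives as $f$ in all its variables, namely those of $\Gamma(w)\cup\Gamma(a)$.

In Cases 1 and 2, the variables of the term lie in $J$ and form a connected component of the graph of $Q$. Subtract one such term for each such component. This removes its variables from $f$.

*Case 3: $Q_{ww}=0$ and $\mu_a(q)\ne0$ for all $a\in\Gamma(w)$.* These numbers have a common sign $\theta_w$, and $\Gamma(w)\cap J=\emptyset$. For small $\eta>0$, subtract the single-use term

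$$(x_w-q_w+\theta_w\eta)\,f_w(x).$$

This removes $x_w$. When $|x_w-q_w|\le\eta$, the derivative of this term in $x_a$, for $a\in\Gamma(w)$, is zero or has the sign of $f_a(q)$.

After all these subtractions, the remainder involves only variables $x_a$ with $f_a(q)\ne0$. Its partial derivatives at $q$ are $f_a(q)+O(\eta)$. For small $\eta$, Thm. 4.3 gives it an exact formulation near $q$. The subtracted terms have exact formulations by Moore's theorem, and the directions of monotonicity agree on all shared variables. Lemmas 4.1 and 4.2 now give (a).

Finally, let $\Omega=\mathbb R^n$. For any $w$ with $\Gamma(w)\ne\emptyset$, choose $q$ with $f_w(q)=0$. If $Q_{ww}=0$, move $q$ along $e_w$ until some $\mu_a$ vanishes. Then Case 1 or Case 2 applies. So every variable with a nonzero row of $Q$ belongs to one of the terms found in those cases, and (d) follows. □

### 5.2 Multilinear polynomials

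A polynomial is *multilinear* if it has degree at most one in each variable.

**5.2 Theorem**
*For a multilinear polynomial $f$, the following are equivalent:*

*(a) $f$ has an exact formulation on every box $X\subset\mathbb R^n$;*

*(b) $f$ has a superlinear ternary formulation on every box $X\subset\mathbb R^n$;*

*(c) $f$ has no oblique fold;*

*(d) $f$ has an expression in sums, products and constants in which each variable occurs at most once.*

*Proof.* Moore's theorem gives (d)⇒(a), and (a)⇒(b) is clear. All oblique folds of $f$ are straight, so Thm. 3.2 gives (b)⇒(c). By (F1), condition (c) implies that, for all $w,a,c$,

$$f_af_cf_{wa}f_{wc}\ge0\quad\text{wherever }f_w=0.\tag{8}$$

Property (8) is preserved by fixing variables, and by invertible affine changes of one variable or of the value of $f$. We show that it implies (d), by induction on the number of variables. We may assume that $f$ depends on all of them.

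Suppose first that some $f_w$ has an irreducible factor $\rho$ whose set $A$ of variables has at least two elements. Then $w\notin A$, and $f_w=\rho\tau$ with $\tau$ independent of $x_w$ and of the variables in $A$. Fix $a\in A$ and write $\rho=\alpha x_a+\beta$. By Gauss' lemma, a polynomial vanishes identically under the substitution $x_a=-\beta/\alpha$ only if $\rho$ divides it. In particular, for $c\in A\setminus\{a\}$, the product $\rho_a\rho_c\tau$ does not vanish identically under this substitution.

Take a point with $\rho=0$ and $\rho_a\rho_c\tau\ne0$, and let $x_w$ vary. The functions $f_a/\rho_a$ and $f_c/\rho_c$ are affine in $x_w$, with the same nonzero slope $\tau$. By (8), their product is nonnegative for all $x_w$. They are therefore equal.

Let $h$ be obtained from $f$ by the substitution. We have just shown that $\partial_ch=f_c-f_a\rho_c/\rho_a=0$ for every $c\in A\setminus\{a\}$. So $h$ is independent of the variables in $A$. It is then obtained from $f$ by fixing those variables, and is a multilinear polynomial. Since $\rho$ divides $f-h$,

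$$f=h+\rho k.$$

Here $k\ne0$, and $k$ is independent of the variables in $A$ by multilinearity.

Both $\rho$ and the polynomial $h+tk$, with a new variable $t$, arise from $f$ by the operations that preserve (8). For $\rho$, fix the variables outside $A$ so that $k\ne0$. For $h+tk$, fix those in $A\setminus\{a\}$ so that $\alpha\ne0$. Both polynomials have fewer variables than $f$, and so have single-use expressions. Substituting $\rho$ for $t$ gives one for $f$.

Otherwise, every derivative has the form $f_w=\gamma_w\prod_{a\in\Gamma(w)}(x_a-r_{wa})$, where now $\Gamma(w)=\{a:f_{wa}\not\equiv0\}$. For $a\in\Gamma(w)$, comparing the two resulting expressions for $f_{wa}$ gives

$$\gamma_w=\gamma_a,\qquad\Gamma(w)\setminus\{a\}=\Gamma(a)\setminus\{w\},\qquad r_{wc}=r_{ac}\ \text{ for }c\in\Gamma(w)\setminus\{a\}.$$

The variables therefore split into disjoint groups. Up to a constant, $f$ is a sum of one product $\gamma\prod_c(x_c-r_c)$ for each group. This is a single-use expression. □

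### 5.3 Generic polynomials

**5.3 Theorem**
*Let $D\ge2$. Outside a null set of polynomials $g$ of degree at most $D$ in $n$ variables, the following hold for every open set $\Omega$.*

*(i) For $n\ge2$, the function $g$ has an exact formulation on every box $X\subset\Omega$ if and only if no partial derivative of $g$ has a zero in $\Omega$. The same holds with "superlinear" in place of "exact".*

*(ii) For $n\ge3$, the set $\{x\in X:g(x)\ge0\}$ has an exact formulation for every box $X\subset\Omega$ if and only if no partial derivative of $g$ vanishes at a zero of $g$ in $\Omega$.*

*Proof.* Sufficiency is given by Thms. 4.3 and 4.4.

At each point $x$, the map from the coefficients of $g$ to its value, gradient and Hessian is linear and surjective. By (T3), an algebraic condition of codimension $d$ on these data therefore holds, for almost every $g$, on a set of points of dimension at most $n-d$. This set is empty if $d>n$. We use finitely many such conditions.

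(i) Fix $w$ and $a\neq w$. The condition $g_w=0$, $\nabla g_w=0$ has codimension $n+1$. So $\{g_w=0\}$ is a smooth hypersurface. Its subset on which $g_ag_{wa}g_{ww}=0$ has dimension at most $n-2$. Hence points satisfying (F2) lie arbitrarily near any zero of $g_w$, and Thm. 3.2 applies.

(ii) Fix distinct $w,a,c$. The condition that $g=g_w=0$ and that $\nabla g,\nabla g_w$ are dependent has codimension $n+1$. So $\{g=g_w=0\}$ is a manifold of dimension $n-2$. Outside a subset of dimension at most $n-3$, its points satisfy

$$g_a\,g_c\,g_{ww}\,(g_{wa}g_c-g_{wc}g_a)\ne0.\tag{9}$$

If the manifold meets $\Omega$, choose such a point $q\in\Omega$. Reflect $x_c$ so that $g_c(q)<0$. On a suitable small box around $q$, the constraint reads $x_c\le f$, where $f$ is a smooth tame function of the other variables. Implicit differentiation at $q$ gives

$$f_w=0,\qquad f_a=-\frac{g_a}{g_c},\qquad f_{ww}=-\frac{g_{ww}}{g_c},\qquad f_{wa}=-\frac{g_{wa}g_c-g_{wc}g_a}{g_c^2}.$$

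So $f$ satisfies (F2). An exact formulation of the set would be an exact formulation of $f$ with $z=x_c$, contrary to Thm. 3.2. □

**5.4 Corollary**
*Let $n\ge3$, let $Q$ be positive definite, and let $X$ contain the ellipsoid $\{x^\top Qx\le1\}$ in its interior. The ellipsoid has an exact formulation if and only if $Q$ is diagonal.*

*Proof.* Suppose that $Q_{wa}\ne0$ with $a\ne w$, and choose a third index $c$. The gradient of $g=1-x^\top Qx$ takes every direction on $\{g=0\}$. We can therefore find a point with $g=g_w=0$ at which (9) holds. The end of the preceding proof applies.

If $Q$ is diagonal, use $t_j=x_j^2$ and $\sum_jQ_{jj}t_j\le1$. In a stable box, $Q_{jj}t_j^U+\sum_{k\ne j}Q_{kk}t_k^L\le1$. Each $t_k^L$ is the square of a point in the range of $x_k$, and both endpoints of the range of $x_j$ have squares at most $t_j^U$. So every bound of $x$ is attained by a feasible point. □

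## 6 Conclusion

For linear constraints, adding finitely many redundant inequalities makes the FBBT limit solve the ICSP. For nonlinear constraints and the formulations of Sect. 2.2, this fails already for one convex quadratic inequality in three variables. The limit ranges keep an error at least linear in the box width, however many auxiliary variables and constraints are added. For quadratic functions, oblique folds are the only cause of this failure.

Two questions remain open. The first is to classify the polynomials not covered by Sect. 5.

The second concerns infeasibility detection, which can be easier than exact tightening. Let $w$ range in a compact subinterval of $(0,1)$, and write $z\le wx+(1-w)y$ as

$$w(x-z)+(1-w)(y-z)\ge0.$$

Interval evaluation of this expression discards every infeasible box. If $x^U-z^L$ and $y^U-z^L$ are both negative, so is the computed upper bound. If both are nonnegative, the box contains a feasible point. Otherwise the two terms are maximized at the same endpoint of the range of $w$, and the computed upper bound is exact. Yet, by Example 3.3, no formulation returns exact ranges on a root box whose interior meets $\{x=y\}$. We do not know whether every compact semialgebraic set has a formulation on which FBBT discards all infeasible boxes.
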